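\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bkappa}{\bm{\kappa}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bpsi}{\bm{\psi}}

\title{A Short Proof of Safety Transfer\\ from Reduced-Order Models}
\author{Claude}
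\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-order models (ROMs) allow a safety-critical controller to be designed for a simple system and then tracked by a complex one. Cohen, Csomay-Shanklin, Compton, Molnar, and Ames justified this practice for a ROM with bounded model discrepancy whose controller satisfies an input-to-state safe barrier condition. They showed that if a simulation function certifies sufficiently fast tracking on a closed sublevel set, then the intersection of that set with an inflated safe set is forward invariant for the full-order model. This paper gives a short proof of their theorem, with the same hypotheses and constants. We combine two scalar inequalities at a single instant, the first exit time of a trajectory. No invariance theorem, comparison lemma, tangent cone, or regular value argument is used. A planar example shows that the required tracking rate cannot be lowered in general.
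\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) \cite{AmesTAC17} certify safety through a pointwise inequality, but they are hard to find for systems with many states. One remedy is to construct a CBF for a reduced-order model (ROM) and let the full-order model (FOM) track the resulting commands \cite{MolnarRAL22,MolnarACC23,CohenARC24}. Cohen, Csomay-Shanklin, Compton, Molnar, and Ames \cite[Thm.~2]{Cohen24} gave a general guarantee for this architecture in terms of simulation functions \cite{Girard09}. Their theorem allows for a discrepancy between the two models, a persistent tracking error, and a tracking certificate that is valid only on a sublevel set. Its proof computes the contingent cone of an intersection of two sets and then applies Nagumo's Theorem \cite[Ch.~4]{Blanchini}.

Several related results have shorter proofs under other assumptions. Molnar et al.\ \cite[Thm.~3]{MolnarRAL22} subtract a tracking Lyapunov function from a multiple of a CBF with bounded gradient, and they outline an alternative argument by the comparison lemma \cite[Rem.~4]{MolnarRAL22}. Molnar and Ames \cite[Thm.~4]{MolnarACC23} remove the gradient bound by completing a square, as in input-to-state safety \cite{Kolathaya19}, and obtain a time-varying safe set. Later variants treat persistent tracking error under a gradient bound \cite{Compton25} and nonlinear safety margins \cite{Bousias26}. Closest to our setting are Yamaguchi et al.\ \cite[Thm.~1]{Yamaguchi26}, who use the gain condition of \cite{Cohen24} for an integrator ROM, and Ames, Moeller, de Sa, and Tabuada \cite{Ames26}, who compose separate differential inequalities for the barrier and the tracking function. Both take the discrepancy and the persistent error to be zero, and neither restricts the tracking certificate to a sublevel set.

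The tools used here are classical. Examining a strict differential inequality at the first time a bound could fail is a basic device in the theory of such inequalities \cite{Walter}. General invariance criteria based on barrier functions can be found in \cite{Konda21,Maghenem21}. Adding two inequalities so that their coupling terms cancel is the interconnection principle of dissipativity theory \cite{Willems72}.

In this paper, we use these two devices to prove \cite[Thm.~2]{Cohen24} in full. The statement and the composite barrier belong to \cite{Cohen24}, and our contribution is the shorter argument. We estimate the CBF and the simulation function separately, with the same rate, so that the tracking error cancels in one subtraction. We do this only at the first exit time, where the hypotheses are still known to hold. The same step therefore handles both the safety constraint and the limited domain of the tracking certificate, and it needs nothing beyond the chain rule and the definition of a derivative.

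\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\noindent\textbf{Notation:} Norms are Euclidean. For a scalar function $h$ we write $L_{\bff}h=\nabla h\cdot\bff$ and $L_{\bg}h=\nabla h^\top\bg$. For vectors $\ba,\bw$ and $s>0$, expanding $\frac1s\|\ba+\frac{s}{2}\bw\|^2\geq0$ gives:
\begin{equation}\label{eq:square}
    \frac{1}{s}\|\ba\|^2+\ba\cdot\bw\geq-\frac{s}{4}\|\bw\|^2.
\end{equation}

\noindent\textbf{Safety:} A trajectory of a differential equation is a differentiable solution $\bx:I\to\R^N$, where $I=[0,T)$ and $0<T\leq\infty$. A set is \emph{forward invariant} if every trajectory that starts in it remains in it on all of $I$. A dot denotes the time derivative along a trajectory. Our problem is to establish forward invariance of a set of full-order states from a safety certificate for a ROM and a certificate of tracking.

\section{Reduced-Order Models}\label{sec:rom}
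We recall the setting of \cite{Cohen24}. The FOM $\dot\bx=\bF(\bx,\bu)$ has state $\bx\in\R^N$ and input $\bu\in\R^M$. It is driven by a tracking controller, or \emph{interface}, $\bk:\R^N\to\R^M$:
\begin{equation}\label{eq:fom}
    \dot\bx=\bF(\bx,\bk(\bx)).
\end{equation}
A differentiable map $\bpi:\R^N\to\R^n$ and a map $\bpsi:\R^N\to\R^m$ define the reduced-order state $\by=\bpi(\bx)$ and input $\bv=\bpsi(\bx)$. A controller $\bkappa:\R^n\to\R^m$ is designed for the idealized model $\dot\by=\bff(\by)+\bg(\by)\bv$. The maps $\bF,\bk,\bff,\bg,\bkappa$ are locally Lipschitz. Define the \emph{tracking error} and the \emph{discrepancy} by:
\begin{align*}
    \be(\bx)&\coloneqq\bv-\bkappa(\by),\\
    \bd(\bx)&\coloneqq\frac{\partial\bpi}{\partial\bx}(\bx)\bF(\bx,\bk(\bx))-\bff(\by)-\bg(\by)\bv.
\end{align*}
By the chain rule, every trajectory of \eqref{eq:fom} satisfies:
\begin{equation}\label{eq:rom}
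    \dot\by=\bff(\by)+\bg(\by)\bkappa(\by)+\bg(\by)\be+\bd.
\end{equation}

\begin{definition}[cf.\ {\cite[Def.~1]{Cohen24}}]\label{def:sim}
Let $\mc{D}\subseteq\R^N$ be open, let $V:\mc{D}\to\R_{\geq0}$ be continuously differentiable, and let:
\begin{equation*}
    \Omega_\beta\coloneqq\{\bx\in\mc{D}\,:\,V(\bx)\leq\beta\}
\end{equation*}
be closed in $\R^N$. We call $V$ a \emph{simulation function} on $\Omega_\beta$ if there are constants $\rho,\lambda>0$ and $0\leq\iota<\lambda\beta$ such that, at every $\bx\in\Omega_\beta$:
\begin{align}
    V(\bx)&\geq\rho\|\be(\bx)\|^2,\label{eq:V1}\\
    \nabla V(\bx)\cdot\bF(\bx,\bk(\bx))&\leq-\lambda V(\bx)+\iota.\label{eq:V2}
\end{align}
\end{definition}

In \cite{Cohen24}, $\Omega_\beta$ is the largest sublevel set contained in a region where \eqref{eq:V1} and \eqref{eq:V2} hold. We do not need it to be the largest. The theorem and proof there treat $V$ as a function on all of $\R^N$. That is the case $\mc{D}=\R^N$ of Definition~\ref{def:sim}, in which $\Omega_\beta$ is automatically closed. When $V$ is defined only on a smaller open set, closedness expresses that the sublevel set does not run into the boundary of $\mc{D}$. Nagumo's Theorem also requires a closed set, and Example~\ref{ex:sharp} shows that the requirement cannot be dropped.

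\begin{example}\label{ex:intro}
Fix $\alpha,\varepsilon,\sigma,\lambda,\rho,\eta>0$, and consider a double integrator with a constant drift:
\begin{equation*}
    \dot y=v-2/\sigma,\qquad \dot v=u.
\end{equation*}
Take $\bpi(y,v)=y$ and $\bpsi(y,v)=v$, with the single integrator $\dot y=v$ as the idealized model. The discrepancy is then $d\equiv-2/\sigma$. Choose:
\begin{align*}
    \kappa(y)&=-\alpha y+1/\varepsilon+1/\sigma+\eta,\\
    k(y,v)&=-\alpha(v-2/\sigma)-\lambda e/2,
\end{align*}
where $e=v-\kappa(y)$. Since $\dot e=-\lambda e/2$, the function $V=\rho e^2$ is a simulation function with $\iota=0$, for any $\beta>0$.
\end{example}

\section{Safety-Critical Control with ROMs}\label{sec:safety}
The state constraint is $h(\bpi(\bx))\geq0$, where $h:\R^n\to\R$ is continuously differentiable. As in \cite{Cohen24}, the reduced-order controller is assumed to satisfy the input-to-state safe barrier condition:
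\begin{equation}\label{eq:issf}
    L_{\bff}h+L_{\bg}h\,\bkappa>-\alpha h+\frac{1}{\varepsilon}\|L_{\bg}h\|^2+\frac{1}{\sigma}\|\nabla h\|^2
\end{equation}
on $\R^n$, for some $\alpha,\varepsilon,\sigma>0$. Fix $\mu>0$ and let $\delta\coloneqq\sup_{\bx\in\Omega_\beta}\|\bd(\bx)\|$, which we take to be finite.\footnote{If $\delta=\infty$, the constraint $B_\delta\geq0$ is vacuous and $\mc{W}=\Omega_\beta$. The proof below then applies with every mention of $B_\delta$ and its estimates omitted.} The composite barrier and the inflated safe set are:
\begin{align}
    B_\delta(\bx)&\coloneqq h(\bpi(\bx))-\frac{V(\bx)}{\mu}+\frac{1}{\alpha}\left(\frac{\sigma}{4}\delta^2+\frac{\iota}{\mu}\right),\label{eq:B}\\
    \mc{S}_\delta&\coloneqq\{\bx\in\mc{D}\,:\,B_\delta(\bx)\geq0\}.\notag
\end{align}

\begin{theorem}[{\cite[Thm.~2]{Cohen24}}]\label{thm:main}
Let $V$ be a simulation function on $\Omega_\beta$ and let $\bkappa$ satisfy \eqref{eq:issf}. If:
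\begin{equation}\label{eq:gain}
    \lambda\geq\alpha+\frac{\varepsilon\mu}{4\rho},
\end{equation}
then $\mc{W}\coloneqq\mc{S}_\delta\cap\Omega_\beta$ is forward invariant for \eqref{eq:fom}.
\end{theorem}

On $\mc{W}$, the state constraint is violated by at most the constant term of \eqref{eq:B}, and it holds exactly when $\delta=\iota=0$. The idea of the proof is that imperfect tracking costs $h$ at most $\frac{\varepsilon}{4}\|\be\|^2$ per unit time. Condition \eqref{eq:gain} says that the decay of $V/\mu$ in excess of the rate $\alpha$ covers this cost.

\begin{proof}
Suppose a trajectory starts in $\mc{W}$ and leaves it, and let $\tau\coloneqq\inf\{t\in I:\bx(t)\notin\mc{W}\}$. Since $B_\delta$ is continuous on the closed set $\Omega_\beta$, the set $\mc{W}$ is closed, so $\bx(\tau)\in\mc{W}$. At time $\tau$, \eqref{eq:rom} and \eqref{eq:issf}, followed by \eqref{eq:square}, give:
\begin{align}
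    \dot h+\alpha h&>\frac{\|L_{\bg}h\|^2}{\varepsilon}+L_{\bg}h\,\be+\frac{\|\nabla h\|^2}{\sigma}+\nabla h\cdot\bd\notag\\
    &\geq-\frac{\varepsilon}{4}\|\be\|^2-\frac{\sigma}{4}\delta^2,\label{eq:hrate}
\end{align}
while \eqref{eq:V2}, followed by \eqref{eq:gain} and \eqref{eq:V1}, gives:
\begin{equation}\label{eq:Vrate}
    \dot V+\alpha V\leq\iota-(\lambda-\alpha)V\leq\iota-\frac{\varepsilon\mu}{4}\|\be\|^2.
\end{equation}
Subtracting $1/\mu$ times \eqref{eq:Vrate} from \eqref{eq:hrate} cancels $\be$ and leaves $\dot B_\delta+\alpha B_\delta>0$. Also, if $V=\beta$, then $\dot V\leq\iota-\lambda\beta<0$.

Thus, at time $\tau$, each of $B_\delta$ and $\beta-V$ is either positive, or zero with positive derivative. Both are defined for $t$ near $\tau$ because $\mc{D}$ is open, so both are positive on some interval $(\tau,\tau+r)$. Then $\bx(t)\in\mc{W}$ on $[\tau,\tau+r)$, contradicting the definition of $\tau$.
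\end{proof}

\begin{remark}\label{rem:regularity}
The proof uses neither the Lipschitz assumptions nor uniqueness of solutions, and it needs $h$ and $V$ only to be differentiable. Under these weaker assumptions, the conclusion still holds for every differentiable solution of \eqref{eq:fom}.
\end{remark}

Theorem~\ref{thm:main} is now proved, and the rest of this section records two complements. Safety filters based on quadratic programs enforce non-strict inequalities. The usual integrating factor argument (cf.\ \cite[Rem.~4]{MolnarRAL22}, \cite{Konda21}) covers that case.

\begin{corollary}\label{cor:nonstrict}
Assume the hypotheses of Theorem~\ref{thm:main}, with $\delta<\infty$ and with $\geq$ in place of $>$ in \eqref{eq:issf}. Then every trajectory of \eqref{eq:fom} that starts in $\Omega_\beta$ stays there and satisfies:
\begin{equation*}
    B_\delta(\bx(t))\geq \exp(-\alpha t)\,B_\delta(\bx(0)),\qquad t\in I.
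\end{equation*}
In particular, $\mc{W}$ is forward invariant.
\end{corollary}

\begin{proof}
The exit time argument, applied to $\beta-V$ alone, shows that $\Omega_\beta$ is forward invariant. Hence \eqref{eq:hrate}, with $\geq$ in place of $>$, and \eqref{eq:Vrate} hold for all $t\in I$. They give $\dot B_\delta+\alpha B_\delta\geq0$, so $\exp(\alpha t)B_\delta(\bx(t))$ is nondecreasing.
\end{proof}

\begin{example}\label{ex:sharp}
We return to Example~\ref{ex:intro} to show that \eqref{eq:gain} is sharp. With $h(y)=y$, condition \eqref{eq:issf} holds because $\eta>0$, and $\delta=2/\sigma$. From $\dot y+\alpha y=e+1/\varepsilon-1/\sigma+\eta$ and $\dot V=-\lambda V$ we obtain:
\begin{equation*}
    \dot B_\delta+\alpha B_\delta=\eta+\frac{\varepsilon}{4}\Big(e+\frac{2}{\varepsilon}\Big)^2+\frac{\rho}{\mu}\Big(\lambda-\alpha-\frac{\varepsilon\mu}{4\rho}\Big)e^2.
\end{equation*}
Take $\beta>4\rho/\varepsilon^2$. Since $(y,e)$ are coordinates on $\R^2$, there is a state with $e=-2/\varepsilon$ and $B_\delta=0$, and it lies in $\mc{W}$. If \eqref{eq:gain} fails and $\eta$ is small enough, then $\dot B_\delta<0$ at this state, so the trajectory leaves $\mc{W}$. Thus, for any positive $\alpha,\varepsilon,\sigma,\mu,\lambda,\rho$ violating \eqref{eq:gain}, some system satisfies all the other hypotheses of Theorem~\ref{thm:main} but not its conclusion.

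The same system shows why $\Omega_\beta$ is required to be closed. Let \eqref{eq:gain} hold, and restrict $V$ to a small open ball $\mc{D}\subset\mc{W}$ centered at a state with $e\neq0$. The sets $\Omega_\beta$ and $\mc{W}$ of the restricted function both equal this ball. The center is not an equilibrium, so its trajectory leaves the ball if the radius is small enough.
\end{example}

\section{Comparison with Existing Proofs}\label{sec:comparison}
To our knowledge, the only earlier proof of Theorem~\ref{thm:main} in full generality is that of \cite{Cohen24}. It has five steps:
\begin{enumerate}
    \item derive $\dot B_\delta>-\alpha B_\delta$ by successive estimates of the composite barrier;
    \item derive a second barrier inequality for $\beta-V$;
    \item show that zero is a regular value of both functions;
    \item identify the contingent cone of $\mc{W}$ by a cited formula;
    \item apply Nagumo's Theorem.
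\end{enumerate}
We reach the inequality of step 1 with the same completed squares, arranged as the two independent estimates \eqref{eq:hrate} and \eqref{eq:Vrate}. For $\delta=0$, a separate estimate for $h$ of this kind, stated in terms of $V$, appears in \cite[Eq.~(5)]{Ames26}. Step 2 becomes a sign check at $V=\beta$. Steps 3--5, which contain all of the imported theory, are removed. What replaces them is the fact that a function of one variable that vanishes with positive derivative is positive immediately afterwards. This does not amount to reproving Nagumo's Theorem, whose difficulty lies in vector fields tangent to the boundary. The strict inequalities \eqref{eq:issf} and $\iota<\lambda\beta$, both assumed in \cite{Cohen24}, exclude that case.

The arguments for the related results in \cite{MolnarRAL22,MolnarACC23,Bousias26,Yamaguchi26,Ames26} pass from a differential inequality to invariance through a CBF theorem or a comparison principle. One could also finish the proof of Theorem~\ref{thm:main} by comparison. However, comparison needs the inequalities along the whole trajectory, whereas \eqref{eq:V1}, \eqref{eq:V2}, and $\|\bd\|\leq\delta$ are available only on $\Omega_\beta$. That route must first show that the trajectory stays in $\Omega_\beta$ and then integrate, as in Corollary~\ref{cor:nonstrict}. Our proof runs the first of these two stages on $\mc{W}$ itself, which makes the second unnecessary.

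\section{Conclusions}\label{sec:conclusions}
We proved the safety transfer theorem of \cite{Cohen24} from two scalar estimates evaluated at a first exit time. The argument retains the model discrepancy, the persistent tracking error, and the local tracking certificate, and it relies on no outside result beyond elementary calculus. The gain condition enters once, to cancel the tracking error, and a planar example shows that it cannot be weakened for the set in question.

\end{document}
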